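# The Instantaneous Regret of Upper Confidence Bound Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit policy is usually judged by its total regret, but whoever receives the $n$-th play cares only about the chance that this play is a mistake. Auer, Cesa-Bianchi and Fischer proved logarithmic total regret for UCB1, UCB2 and $\varepsilon_n$-GREEDY, and bounded the chance of a mistake, by $O(1/n)$, only for the last. In this work we determine it for the other two. UCB1 plays a machine with gap $\Delta$ with probability asymptotic to $2/(\Delta^2n)$ when the machine's rewards have a bounded density. For Bernoulli rewards the probability is $O(n^{-4})$ at most times, but has peaks of exact order $n^{-1/2}(\ln n)^{-3/2}$. Between these cases there is a phase transition, with an exponent given explicitly by the atoms of the distribution. The Bernoulli rate is optimal, up to a constant factor, among monotone deterministic policies with logarithmic regret. For UCB2 the peaks have order $(\ln n)^{-1/2}$, however smooth the rewards are.

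**Keywords:** bandit problems, index policies, instantaneous regret

## 1. Introduction

A $K$-armed bandit problem consists of independent rewards $X_{i,s}\in[0,1]$, where $X_{i,s}$ is paid by machine $i$ on its $s$-th play and has law $P_i$ with mean $\mu_i$. Put $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. Let $I_t$ be the machine used in play $t$, and let $T_i(n)$ count the uses of machine $i$ in the first $n$ plays. We study

$$p_j(n)=\mathbb P\{I_{n+1}=j\}.$$

The *instantaneous regret* is $\sum_j\Delta_jp_j(n)$, and the usual regret is its sum over time.

Lai and Robbins (1985) showed that $\mathbb E[T_j(n)]$ must grow logarithmically, so $1/n$ is the best order one can expect for $p_j(n)$. Auer, Cesa-Bianchi and Fischer (2002) obtained this order for the randomized policy $\varepsilon_n$-GREEDY, which must be given a lower bound on the gaps. They remarked that this guarantee is stronger than the cumulative ones they proved for UCB1 and UCB2. We ask whether those two policies satisfy it as well and, if not, what they satisfy instead.

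Much is now known about the counts $T_j(n)$ under UCB1, including laws of large numbers, central limit theorems and precise regret formulas (Kalvit & Zeevi, 2021; Fan & Glynn, 2022; Han, Khamaru & Zhang, 2024). The errors in these results far exceed the contribution of one play. Closest to our question, Boone (2023) shows that on Bernoulli problems index policies make their mistakes in bursts. Liu, Li, Wang and Yang (2024) show that optimistic policies fail a last-iterate guarantee required to hold along the whole trajectory. These works concern sample paths, and they do not give the probability of a mistake at a prescribed time. To our knowledge its order has not been determined.

The answer depends on features of $P_j$ that do not affect the leading term of the total regret. Informally, a machine with total reward $y$ after $s$ plays falls due when $y/s+\sqrt{2\ln n/s}$ reaches $\mu^*$. The noise of the optimal machine blurs this date by only about $\sqrt n\ln n$ plays. If the law of $y$ has heavy atoms, the mistakes therefore gather around dates that can be computed in advance.

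Theorems 1–3 make this precise for lattice, smooth and mixed distributions. Theorem 4 is a matching lower bound for a whole class of policies, and Theorem 5 treats UCB2.

## 2. Main results

Throughout, $K\ge2$, the optimal machine is unique, its reward is not constant, and $j$ is a suboptimal machine. Some noise is needed, since with constant rewards a deterministic policy has $p_j(n)\in\{0,1\}$. Constants may depend on $P_1,\dots,P_K$. We say that $p_j$ *peaks at order* $f(n)$ if

$$0<\limsup_{n\to\infty}\,p_j(n)/f(n)<\infty .$$

Write $S_{i,s}=X_{i,1}+\dots+X_{i,s}$. Ties between indices are broken by a fixed ordering of the machines.

> **Policy UCB1.** Try every machine once. Afterwards, when $t$ plays have been made, select the machine $i$ with the largest $U_i(T_i(t),t)$, where $U_i(s,t)=S_{i,s}/s+\sqrt{2\ln t/s}$.

**Theorem 1.** *Let UCB1 be run on $K$ machines.*

*(i) For arbitrary $P_j$ there is a constant $C$ such that $p_j(n)\le C/(\sqrt n\ln n)$ for all $n\ge2$. If $P_j$ is a point mass, then $p_j$ peaks at this order.*

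*(ii) If $P_j$ is supported on an arithmetic progression and is not a point mass, then $p_j$ peaks at order*

$$\frac1{\sqrt n\,(\ln n)^{3/2}} .$$

*Moreover, $p_j(n)=O(n^{-4})$ outside a deterministic set of times having $O(\sqrt N\ln^4N)$ elements below $N$.*

Part (ii) covers all seven Bernoulli problems in the experiments of Auer et al. By the Borel–Cantelli lemma, on these problems all but finitely many mistakes fall in a fixed set of density zero. Smooth rewards behave differently.

**Theorem 2.** *If UCB1 is run on $K$ machines and $P_j$ has a bounded density, then*

$$\lim_{n\to\infty}n\,p_j(n)=\frac{2}{\Delta_j^2}.$$

*Remark.* Replace each reward $X$ by $(1-\eta)X+\eta\xi$, with $\xi$ an independent uniform variable on $[0,1]$. For any $\eta\in(0,1)$, however small, UCB1 then has instantaneous regret $O(1/n)$, with no knowledge of the gaps.

To pass between the two cases, let $Q$ range over the finitely supported distributions with mean $\mu(Q)<\mu^*$, and set

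$$\kappa_j=\inf_Q\frac{2D(Q\|P_j)}{(\mu^*-\mu(Q))^2},\qquad D(Q\|P_j)=\sum_yQ(\{y\})\ln\frac{Q(\{y\})}{P_j(\{y\})}.$$

Only the atoms of $P_j$ matter, and $\kappa_j=\infty$ if there are none.

**Theorem 3.** *If UCB1 is run on $K$ machines and $P_j$ is any mixture of a discrete and an absolutely continuous distribution, then*

$$\limsup_{n\to\infty}\frac{\ln p_j(n)}{\ln n}=-\min\Big\{1,\ \frac12+\kappa_j\Big\}.$$

*Remark.* Suppose that machine $j$ pays $0$ with probability $\pi$ and otherwise draws from a density. Then $\kappa_j=2\ln(1/\pi)/(\mu^*)^2$. The exponent equals $-1$ until $\pi$ reaches $e^{-(\mu^*)^2/4}$, and then increases continuously to $-1/2$.

We next ask whether a different index could lower the Bernoulli peaks. Consider two Bernoulli machines. Suppose that machine 2 has total reward $k$ from $s$ plays and that machine 1 has been played $m>s$ times. Call a deterministic policy *monotone* if there are thresholds $\beta_{s,k}(m)\in[0,1]$, nondecreasing in $m$, such that it selects machine 1 when the average of machine 1 is above $\beta_{s,k}(m)$, and machine 2 when that average is below it.

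An index policy is monotone if the index of machine 1 increases strictly with its average and does not increase with $m$, while the index of machine 2 does not decrease with $m$. Since $\ln(m+s)/m$ decreases in $m$, examples include UCB1 and kl-UCB with exploration level $\ln t$ (Garivier & Cappé, 2011).

**Theorem 4.** *Let a monotone policy have regret $O(\ln n)$ on every two-armed Bernoulli problem. Then, for every $\mu_2\in(0,1)$ and almost every $\mu_1\in(\mu_2,1)$,*

$$\limsup_{n\to\infty}\sqrt n\,(\ln n)^{3/2}p_2(n)>0 .$$

So UCB1 has the best possible order in this class, including the power of the logarithm. Our last result concerns UCB2. Its cumulative bound is better than that of UCB1, but its instantaneous regret is much worse.

> **Policy UCB2**, with $0<\alpha<1$. Let $\mathcal T=\{\lceil(1+\alpha)^r\rceil:r\ge0\}$. Try every machine once, then proceed in epochs. When $t$ plays have been made, select the machine $i$ with the largest $V_i(T_i(t),t)$, where $V_i(s,t)=S_{i,s}/s+\sqrt{(1+\alpha)\ln(et/s)/(2s)}$. Play it until its count reaches the next element of $\mathcal T$.

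**Theorem 5.** *If UCB2 is run on $K$ machines and $P_j$ is not a point mass, then $p_j$ peaks at order $(\ln n)^{-1/2}$.*

Theorems 2 and 5 are proven in the appendices.

## 3. Proofs

*Time* $t$ is the moment after $t$ plays, when $I_{t+1}$ is selected. A machine is in *state* $s$ if it has been played $s$ times. A star refers to the optimal machine, and $i$ ranges over the suboptimal ones. Put

$$Z_m=S^*_m-m\mu^*,\qquad A_t=U^*(T^*(t),t),\qquad \Delta=\min_i\Delta_i .$$

The letters $c,C$ denote positive constants that may change from line to line. Besides Kolmogorov's maximal inequality we use three standard results. For the last two see Feller (1971, XVI.5 and XII.7).

**Fact 1** (Hoeffding). *If $S_k$ is a sum of $k$ independent variables in $[0,1]$, each of the events $\pm(S_k-\mathbb ES_k)\ge a\ge 0$ has probability at most $e^{-2a^2/k}$.*

**Fact 2** (Berry–Esseen). *If the summands are i.i.d., bounded and not constant, the distribution function of $S_k$ is within $C/\sqrt k$ of the normal one with the same mean and variance. In particular, $\mathbb P\{S_k\in J\}\le C(1+|J|)/\sqrt k$ for every interval $J$.*

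**Fact 3** (Sparre Andersen). *For a random walk $R$ started at $0$, let $\pi_k=\mathbb P\{R_1,\dots,R_k\ge0\}$. For $0<z<1$,*

$$\sum_{k\ge0}\pi_kz^k=\exp\sum_{k\ge1}\frac{z^k}k\,\mathbb P\{R_k\ge0\}.$$

Fix a large $n$ and set

$$L=\ln n,\qquad h=\lceil n/2\rceil,\qquad \varepsilon=3L/\sqrt n,\qquad \ell=\lceil100L/\Delta^2\rceil .$$

Let $G$ be the intersection of the following events:

- $G_1$: $|Z_m-Z_l|\le L\sqrt{m-l}$ for all $0\le l\le m\le n$;
- $G_2$: $U_i(s,n)<\mu^*-\Delta/2$ for all $i$ and all $\ell\le s\le n$;
- $G_3$: $T^*(h)\ge n/4$.

By Fact 1, $G_1\cap G_2$ fails with probability $O(n^{-11})$. Suppose that $G_2$ holds and that $U^*(m,n/8)\ge\mu^*-\Delta/2$ for all $m$. Then there are at most $K\ell$ suboptimal selections between times $n/8$ and $n$, so $G_3$ holds. The second supposition fails with probability at most $(n/8)^{-4}\sum_me^{-m\Delta^2/2}$. Hence $\mathbb P(G^c)\le Cn^{-4}$.

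On $G_1$, for $n/4\le l\le m\le n$ and $t,t'\in[n/2,n]$, we have $|U^*(m,t)-\mu^*|\le\varepsilon$ and

$$U^*(m,t')-U^*(l,t)=\frac{Z_m-Z_l}{m}+O\big((m-l+|t'-t|)\,Ln^{-3/2}\big).\tag{1}$$

So on $G$ a suboptimal machine can be selected during $[h,n]$ only in a state below $\ell$, and there are at most $K\ell$ such selections.

Since $\partial_tU_i(r,t)=1/(t\sqrt{2r\ln t})$, for $n/2\le t\le t'\le n$ we have

$$U_i(r,t')-U_i(r,t)\ \begin{cases}\le C(t'-t)/(nL)&\text{if } r\ge L,\\ \ge c(t'-t)/(nL)&\text{if } r\le\ell.\end{cases}\tag{2}$$

The condition $r\ge L$ is automatic when $U_i(r,t)\le\mu^*+2\varepsilon$.

The first lemma says that a mistake requires two coincidences: two indices nearly meet, and the walk $Z$, corrected by a small drift, is at a local record low.

**Lemma 1.** *Suppose that $G$ holds and $I_{n+1}=j$. Let $m=T^*(n)$, and let $r$ be the state of machine $j$ when the optimal machine was last selected. Then $r<\ell$ and*

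$$|U_j(r,n)-U^*(m,n)|\le C/n,\tag{3}$$

$$Z_{m-k}-Z_m+Ck/L\ge0\qquad(1\le k\le L^2).\tag{4}$$

**Proof:** For $m-L^2\le l<m$, let $t_l$ be the time at which the optimal machine is selected in state $l$. Then $n-t_l\le m-l+K\ell$.

We have $U_j(r,t_{m-1})\le U^*(m-1,t_{m-1})$. At some later time $t\le n$, machine $j$ is selected in state $r$, so $r<\ell$ and $U_j(r,t)\ge U^*(m,t)$. By (1) and (2), these two inequalities give (3).

Let $B_t=\max_iU_i(T_i(t),t)$. Then $B_{t_l}\le A_{t_l}$, and (2) gives $B_{t_l+1}\le B_{t_l}+C/(nL)$. If $t_{l+1}>t_l+1$, a suboptimal machine is selected at time $t_l+1$, and by (1)

$$B_{t_{l+1}}\le A_{t_{l+1}}\le A_{t_l+1}+CL^2n^{-3/2}\le B_{t_l+1}+CL^2n^{-3/2}.$$

So in either case $B_{t_{l+1}}\le B_{t_l}+C/(nL)$. The same chain gives $A_n\le B_{t_{m-1}}+C/(nL)$. Summing, we get $A_n\le A_{t_{m-k}}+Ck/(nL)$, and (1) turns this into (4). □

Call a state $r\le\ell$ of machine $i$ *critical* if $|U_i(r,n)-\mu^*|\le2\varepsilon$. Let $q_i$ be the probability that machine $i$ has a critical state. If it has none, put $W_i=0$. Otherwise let $\rho_i$ be the least one and put

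$$W_i=\#\{s\in[\rho_i,\ell]:U_i(s,n)\ge\mu^*-2\varepsilon\}.$$

Thus $W_i\le\ell$ depends only on the rewards of machine $i$, and it bounds the number of critical states. We also write

$$g(r)=r\mu^*-\sqrt{2Lr},\qquad s_i=2L/\Delta_i^2,$$

so that $U_i(r,n)-\mu^*=(S_{i,r}-g(r))/r$. Let $\mathcal G$ be the $\sigma$-field generated by all suboptimal rewards and the first $h$ optimal rewards.

**Lemma 2.** *For large $n$,*

$$\mathbb P\{G,\ I_{n+1}=j\mid\mathcal G\}\le\frac{C}{\sqrt n\,L}\,W_j\Big(1+\sum_iW_i\Big),\tag{5}$$

$$\mathbb E[W_i^2]\le Cq_i+\ell^2\sum_{r<s_i/2}\mathbb P\{r\text{ is critical for }i\}\le Cq_i+n^{-1/5}.\tag{6}$$

*Consequently*

$$p_j(n)\le\frac{C\,\mathbb E[W_j^2]}{\sqrt n\,L}+Cn^{-4}.\tag{7}$$

**Proof:** Let $a_i$ be the least $s\ge T_i(h)$ with $U_i(s,n)\le\mu^*+2\varepsilon$. It is $\mathcal G$-measurable.

Suppose that $G$ holds and $I_{n+1}=j$. Comparing indices at the last selection of the optimal machine, and using (2), gives $T_i(n)\ge a_i$. Each state $s\in[a_i,T_i(n))$ is selected during $[h,n]$, so $s<\ell$ and $U_i(s,n)\ge\mu^*-\varepsilon$. If there is such a state, then $a_i$ is critical. Therefore $T_i(n)\le a_i+W_i$.

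It follows that $m=T^*(n)$ lies in a $\mathcal G$-measurable set of at most $1+\sum_iW_i$ integers, and $m\ge0.7n$ by $G_3$. The state $r$ of Lemma 1 is critical, so it has at most $W_j$ possible values.

Fix $m$ and $r$. Condition (4) says that a walk $R$ with drift $C/L$ stays nonnegative for $w=\lfloor L^2\rfloor$ steps. By Fact 2,

$$\mathbb P\{R_k\ge0\}\le\tfrac12+C/\sqrt k+C\sqrt k/L .$$

Fact 3 with $z=1-1/w$ then gives $w\pi_w/2\le C\sqrt w$. So (4) has probability at most $C/L$.

This condition involves only the last $w$ summands of $Z_m$. Given these and $\mathcal G$, at least $n/6$ summands remain free, and (3) confines $Z_m$ to an interval of bounded length. By Fact 2 this has conditional probability at most $C/\sqrt n$. A union bound over $m$ and $r$ proves (5).

For $r<s_i/2$ we have $r\mu_i-g(r)\ge(\sqrt2-1)\sqrt{rL}$, so Fact 1 gives

$$\mathbb P\{S_{i,r}\le g(r)+2\}\le n^{-1/4}.\tag{8}$$

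For $r\ge s_i/2$ we have

$$g'(r)\ge\mu_i+\Delta_i/4.\tag{9}$$

Thus, if $\rho_i=r\ge s_i/2$, every $s$ counted by $W_i$ satisfies $S_{i,s}-S_{i,r}\ge(s-r)(\mu_i+\Delta_i/4)-1$. As $\rho_i$ is a stopping time, Fact 1 gives $\mathbb P\{W_i>k\mid\rho_i=r\}\le Ce^{-ck}$. Together with (8) this proves (6).

Finally, the $W_i$ are independent and have bounded means by (6). So (7) follows from (5). □

The next lemma turns an atom of $S_{j,s}$ into a peak.

**Lemma 3.** *Fix $\delta>0$ and let $0\le x_s\le\mu^*-\delta$. For every large $s$ there is an integer $n$ with $\ln n=s(\mu^*-x_s)^2/2+o(1)$ and*

$$p_j(n)\ge\frac{c\,\mathbb P\{S_{j,s}=sx_s\}}{\sqrt n\ln n}.$$

**Proof:** Write $x=x_s$ and $N_0=e^{s(\mu^*-x)^2/2}$. The function

$$f(t)=x+\sqrt{2\ln t/s}-\mu^*-\sqrt{2\ln t/t}$$

increases for $t\ge3$ and vanishes at some $N=(1+o(1))N_0$ with $N>N_0$. Put $\Lambda=\ln N$, which is of order $s$. On $[N/2,2N]$ we have $f'\ge c/(N\Lambda)$.

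Let $E_1$ be the event that $S_{j,s}=sx$ and $U_j(r,N)\ge U_j(s,N)$ for all $r\le s$. Given $S_{j,s}=sx$, this inequality is automatic for $r\le\Lambda$. For $r>\Lambda$ it reads

$$S_{j,r}-rx\ge-\sqrt{2\Lambda/s}\,(\sqrt{rs}-r).$$

Since $\Lambda\ge\delta^2s/2$, the right side is at most $-\theta(s-r)$, where $\theta=\delta^2/3$. So it suffices that the numbers $x+\theta-X_{j,s+1-k}$, $1\le k\le s$, have nonnegative partial sums. These numbers are at most 2 and add up to $\theta s$.

We use the cyclic shift argument of Dvoretzky and Motzkin (1947). Extend the sequence periodically, and let $M_k$ be the infimum of its partial sums from the $k$-th on. Over one period $M_k$ grows by $\theta s$. It can grow from $k$ to $k+1$ only if the shift starting after $k$ has positive partial sums, and then it grows by at most 2. So at least $\theta s/2$ of the $s$ shifts have this property. By exchangeability,

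$$\mathbb P(E_1)\ge(\theta/2)\,\mathbb P\{S_{j,s}=sx\}.$$

Let $E_2$ be the event that

- $U^*(m,t)\ge\mu^*$ for all integers $1\le m<t$;
- $|Z_m|\le2\sqrt N$ for all $m\le2N$;
- $U_i(\lceil100\Lambda/\Delta^2\rceil,2N)<\mu^*$ for all $i\ne j$.

It is independent of $E_1$. By Fact 1 and Kolmogorov's inequality, $\mathbb P(E_2)\ge1-\sum_{t\ge2}t^{-3}-\frac18-o(1)\ge\frac12$.

Work on $E_1\cap E_2$, and let $\tau$ be the time at which machine $j$ is selected in state $s$. For $t<N/2$ we have $U_j(s,t)<\mu^*\le A_t$, so $\tau\ge N/2$. Up to time $\min\{\tau,2N\}$ there are $O(\Lambda)$ suboptimal plays. From time $N/2$ until then, therefore,

$$U_j(s,t)-A_t=f(t)+O(N^{-1/2}).$$

Take $w=C\sqrt N\Lambda$ with $C$ large. Then $\tau>N-w$. For $N+w\le t\le\min\{\tau,2N\}$ and $r\le s$ we have $U_j(r,t)\ge U_j(s,t)>A_t$, because the index of a smaller state grows faster. At these times the optimal machine is not selected, which can last only $O(\Lambda)$ steps.

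So $|\tau-N|\le2w$ on $E_1\cap E_2$. One of the at most $4w+1$ integers in this range is the required $n$. □

**Proof of Theorem 1:** Part (i) follows from (6), (7) and Lemma 3 with $x_s=\mu_j$.

For (ii), let $P_j$ be supported on $a+d\mathbb Z$. By Chebyshev's inequality, $S_{j,s}$ has an atom of mass at least $c/\sqrt s$ within $\sqrt s$ of its mean. Lemma 3 then gives the lower bound.

For the upper bound it suffices, by (6) and (7), to prove $q_j\le C/\sqrt L$. The danger is that many likely states fall due at the same time. We exclude this with a determinant argument of the kind used to count lattice points on curves (Bombieri & Pila, 1989).

Let $\mathcal R$ be the set of states of machine $j$ that are critical with positive probability. Then $\mathcal R\subset[L,\ell]$, and each $r\in\mathcal R$ has an integer $k_r=O(L)$ with

$$d\,k_r=(\mu^*-a)r-\sqrt{2L}\sqrt r+O(L\varepsilon).\tag{10}$$

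Take three distinct elements $r_1,r_2,r_3$ of $\mathcal R$. By (10), the determinant with rows $(k_r,r,\sqrt r)$, for $r=r_1,r_2,r_3$, is $O(L^{5/2}\varepsilon)$. Expanding along the last column writes it as

$$b_1\sqrt{r_1}+b_2\sqrt{r_2}+b_3\sqrt{r_3}$$

with integer coefficients of size $O(L^2)$. No coefficient is zero, because (10) shows that the ratios $k_r/r$ differ by at least $c/L$.

The product of the eight numbers $\pm b_1\sqrt{r_1}\pm b_2\sqrt{r_2}\pm b_3\sqrt{r_3}$ is an integer of size $O(L^{20}\varepsilon)$. For large $n$ it is zero, so one factor vanishes. Moving any one term of that factor across and squaring shows that $r_1r_2$, $r_1r_3$ and $r_2r_3$ are perfect squares. Then $(\sqrt{r_1}-\sqrt{r_2})^2$ is a positive integer. We conclude that either $|\mathcal R|\le2$, or the square roots of the elements of $\mathcal R$ are at least 1 apart.

Put $z_r=\Delta_j\sqrt r-\sqrt{2L}$, so that $g(r)-r\mu_j=z_r\sqrt r$. If $r$ is critical, then $|S_{j,r}-g(r)|\le1$, and one half of the sum deviates from its mean by at least $(|z_r|\sqrt r-1)/2$. Apply Fact 1 to that half and Fact 2 to the other. This gives

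$$q_j\le\frac C{\sqrt L}\sum_{r\in\mathcal R}e^{-cz_r^2}\le\frac C{\sqrt L}.$$

For the last assertion, (7) gives $p_j(n)\le Cn^{-4}$ whenever $q_j=0$. For $n\in[N/2,N]$ there are $O(\ln^2N)$ possible pairs $(r,S_{j,r})$ with $r\le\ell$. By (2), each is critical for $O(\sqrt N\ln^2N)$ values of $n$. Summing over dyadic ranges finishes the proof. □

**Proof of Theorem 3:** If machine $j$ stayed in state $s$ forever, its index would eventually exceed that of every machine in a state above $s$, which is impossible. So $\sum_np_j(n)=\infty$, and the limit superior is at least $-1$.

Next let $Q$ have rational weights, and let $s$ be a multiple of their denominators. The method of types (Cover & Thomas, 2006, §11.1) gives

$$\mathbb P\{S_{j,s}=s\mu(Q)\}\ge(s+1)^{-|\mathrm{supp}\,Q|}e^{-sD(Q\|P_j)}.$$

By Lemma 3, the limit superior is at least $-\frac12-2D(Q\|P_j)/(\mu^*-\mu(Q))^2$. Rational weights suffice in the definition of $\kappa_j$ by continuity, so the lower bound follows.

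For the upper bound put $\kappa=\min\{\kappa_j,1/2\}$. By (7) and $\mathbb E[W_j^2]\le\ell^2q_j$, it is enough to show that $q_j\le n^{-\kappa+o(1)}$.

Fix a small $\theta>0$, and choose $\eta>0$ with $2\eta^\theta\le1/e$. Split $P_j$ into three parts: its restriction to a finite set of atoms, a part with bounded density, and a remainder of mass at most $\eta$. Label each reward by the part it comes from. For $r\in[L,\ell]$, we divide the event that $r$ is critical into three cases.

1. One of the first $r$ rewards comes from the bounded density. Conditioning on the other rewards bounds the probability by $Cr^2\varepsilon=n^{-1/2+o(1)}$.
2. More than $\theta r$ of them come from the remainder. This has probability at most $2^r\eta^{\theta r}\le1/n$.
3. Some number $r'\ge(1-\theta)r$ of them come from the finite set of atoms.

In the third case, let $Q$ be the empirical distribution of those $r'$ rewards. Criticality implies

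$$\mu^*-\mu(Q)\ge\sqrt{2L/r}-2\theta\ge(1-C\theta)\sqrt{2L/r},$$

with $C$ independent of $\theta$. For given positions and given $Q$, the probability is at most

$$e^{-r'D(Q\|P_j)}\le n^{-\kappa(1-\theta)(1-C\theta)^2}.$$

There are at most $(e/\theta)^{\theta\ell}$ choices of positions and $n^{o(1)}$ choices of $Q$. Sum over $r$, let $n\to\infty$, and then let $\theta\to0$. □

**Proof of Theorem 4:** We use Theorem 2 of Lai and Robbins (1985): if the regret is $o(n^b)$ for all $b>0$ on every Bernoulli problem, then $\mathbb P\{T_2(n)\ge\gamma\ln n\}\to1$ whenever $\mu_2<\mu_1$ and $\gamma<1/D(P_2\|P_1)$.

Fix $\mu_2$ and write $\mu=\mu_1$. Suppose that $\sqrt n(\ln n)^{3/2}p_2(n)\to0$ on a set of $\mu$ of positive measure. By Egorov's theorem there are a subset $E$ of measure $|E|>0$ and constants $a,A>0$ such that, uniformly on $E$:

- this convergence holds;
- $\mathbb E[T_2(n)]\le A\ln n$ for $n\ge2$;
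- $\mathbb P\{T_2(n)>2a\ln n\}\to1$.

Take $N$ large, and now let $L=\ln N$, $\theta=a/(8A)$ and $R=\sqrt{8/|E|}$. For an integer $s\in[aL,2aL]$, let $\tau_s$ be the time at which machine 2 is selected in state $s$, and let $m_s=T_1(\min\{\tau_s,N\})$. Let $\mathcal A_s$ be the event that

$$N^\theta<\tau_s<N,\qquad\max_{r\le2aL}|S_{2,r}-r\mu_2|\le2\sqrt{aL},\qquad\Big|\frac{S_{1,m_s}}{m_s}-\mu\Big|\le\frac R{\sqrt{m_s}}.$$

On $E$, the first condition fails with probability at most $\frac18+o(1)$, by the last two properties above and Markov's inequality. The second fails with probability at most $\frac18$, by Kolmogorov's inequality.

For the third, give $\mu$ the uniform prior on $[0,1]$. At the stopping time $\min\{\tau_s,N\}$ the posterior is $\mathrm{Beta}(S_{1,m_s}+1,\,m_s-S_{1,m_s}+1)$. When $m_s\ge1$, which the first condition ensures, its second moment about the sample mean is at most $1/m_s$. So the failure probability integrates over $\mu$ to at most $R^{-2}=|E|/8$. Altogether,

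$$\int_E\mathbb P_\mu(\mathcal A_s)\,d\mu\ge|E|/2.\tag{11}$$

On $\mathcal A_s$, let $m=m_s$, and let $M$ be the power of two with $M\le m<2M$. Then $N^\theta/4\le M\le N$. Let $z=(r,k)$ be the count and total reward of machine 2 when machine 1 received its $m$-th play. The pair $z$ lies in a fixed set of size $O(L^{3/2})$.

In the presence of $z$, machine 1 was selected at count $m-1$ and machine 2 was selected at count $m$. The two corresponding averages of machine 1 differ by at most $1/m$. Hence

$$\beta_z(m-1)-\frac{R+1}{\sqrt M}\le\mu\le\beta_z(m)+\frac{R+1}{\sqrt M}.$$

Let $J(z,M,\mu)$ be the set of $m\in[M,2M)$ satisfying these inequalities. By monotonicity it is an interval, and by telescoping $\int_0^1|J(z,M,\mu)|\,d\mu\le C\sqrt M$.

The time $\tau_s=m+s$ thus belongs to a deterministic set of at most $|J(z,M,\mu)|+2aL$ integers. On that set $p_2=o(M^{-1/2}L^{-3/2})$, uniformly on $E$. The $\tau_s$ are distinct times at which machine 2 is selected, so

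$$\sum_s\int_E\mathbb P_\mu(\mathcal A_s)\,d\mu\le\sum_M\sum_z\big(C\sqrt M+2aL\big)\,o\big(M^{-1/2}L^{-3/2}\big)=o(L).$$

By (11) the left side is at least $(aL-1)|E|/2$, a contradiction. □

## 4. Conclusions

Three policies with logarithmic total regret behave very differently on a single play. A suitably tuned $\varepsilon_n$-GREEDY errs with probability $O(1/n)$. UCB1 does so for smooth rewards, while for Bernoulli rewards its peaks have order $n^{-1/2}(\ln n)^{-3/2}$, the best that a monotone deterministic policy with logarithmic regret can achieve. The epochs of UCB2 raise the peaks to order $(\ln n)^{-1/2}$.

We have not tracked how the constants depend on the problem. We also leave open the case of several optimal machines, and the exponent for singular continuous rewards.

## Appendix A: Proof of Theorem 2

We keep the notation of Lemmas 1 and 2, and write $S_r=S_{j,r}$ and $Y_r=S_r-g(r)$. As in nonlinear renewal theory (Lai & Siegmund, 1977), we replace a curved boundary locally by a straight one. Set

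$$w=\lceil L^5\rceil,\quad m_0=n-w,\quad u=U^*(m_0,n),\quad B=\lceil L^{0.1}\rceil,\quad\mathcal S=\{s:|s-s_j|\le L^{0.55}\}.$$

For $i\ne j$, let $b_i$ be the least $r$ with $U_i(r,n)<u$, capped at $\ell$. Put $b=\sum_{i\ne j}b_i$.

For $s\in\mathcal S$, let $r=r(s)$ minimize $Y_r$ over $[s-B,s]$. It depends only on $X_{j,s-B+1},\dots,X_{j,s}$. With $m=n-b-s$, define

$$\theta_l=U^*(l,l+b+r)-\sqrt{2\ln(l+b+r)/r},\qquad E_s=\Big\{\theta_m<\frac{S_r}r<\min_{m_0\le l<m}\theta_l\Big\}.$$

We will show that $E_s$ is essentially the event $\{I_{n+1}=j,\ T_j(n)=s\}$.

Let $H$ be the event that $U^*(l,t)\ge\mu^*$ for all $t\ge L$ and $l\le\min\{t,h\}$. It depends only on the first $h$ optimal rewards. By Fact 1 and monotonicity in $t$,

$$\mathbb P(H^c)\le\sum_l\max\{l,L\}^{-4}\le CL^{-3}.$$

**Step 1: the probability of $E_s$.** Given all rewards except $X_{j,1},\dots,X_{j,s-B}$, the event $E_s$ says that $S_{s-B}$ lies in an interval $J$ of length $r(\min_l\theta_l-\theta_m)_+$. On $G_1$ this interval is within $O(B)$ of $g(s)$. Also, by (1), for $1\le k\le k_0=m-m_0$,

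$$n(\theta_{m-k}-\theta_m)=R_k+O(n^{-1/3}),\qquad R_k=Z_{m-k}-Z_m+kv,\qquad v=\frac1{\sqrt{2rL}} .$$

Given $b$, $r$ and the first $m_0$ optimal rewards, $R$ is a random walk with drift $v$. Let $M_k=\min\{0,R_1,\dots,R_k\}$ and $M'=\min_{1\le k\le k_0}R_k$. Splitting off the first step gives $\mathbb EM'=v+\mathbb EM_{k_0-1}$. Since $M'_+=M'-M_{k_0}$,

$$0\le\mathbb EM'_+-v=\mathbb E[M_{k_0-1}-M_{k_0}]\le\mathbb P\{R_{k_0}<0\}\le e^{-cL^3}.$$

Now $rv=(1+o(1))/\Delta_j$ and $M'_+\le2$. Hence, uniformly in $s\in\mathcal S$,

$$\mathbb E\big[|J|;\,H\cap G_1\big]=\frac{1+o(1)}{\Delta_jn}.$$

We use the local limit theorem (Feller, 1971, XVI.2, Theorem 1). For bounded i.i.d. summands with a bounded density, it says that the density of $S_k$ is uniformly within $C/k$ of the normal density $\varphi_k$ with the same mean and variance. So on $J$ the density of $S_{s-B}$ is $\varphi_s(g(s))+O(B/L)$, and these errors sum over $\mathcal S$ to $o(1)$.

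Let $\sigma^2$ be the variance of $P_j$. In the variable $(\Delta_j\sqrt s-\sqrt{2L})/\sigma$, the sum $\sum_{s\in\mathcal S}\varphi_s(g(s))$ is a Riemann sum with limit $2/\Delta_j$. Therefore

$$\sum_{s\in\mathcal S}\mathbb P(E_s\cap H\cap G_1)=\frac{2+o(1)}{\Delta_j^2\,n}.\tag{12}$$

**Step 2: consequences of $G\cap H$.** On this event, if machine $i$ is selected in a state $r\ge1$ at a time $t\le n$, then $r<\ell$ and

$$U_i(r,n)\ge A_n+\frac{c(n-t)}{nL}-\frac{CL^3}{n}.\tag{13}$$

For $t<L$ this holds because $U_i(r,n)\ge\sqrt2$. For $L\le t\le h$, the events $H$ and $G_2$ together with (2) give $r<\ell$ and $U_i(r,n)\ge\mu^*+c/L$. For $t\ge h$, combine (2) with $A_t\ge A_n-CL\sqrt{n-t}/n$, which follows from (1).

In particular there are at most $K\ell$ suboptimal plays up to time $n$. So the optimal machine is selected at some time $t_0\in[n-2w,n-w]$, and (1) and (2) give

$$U_i(T_i(t_0),n)\le u+CL^4/n\qquad\text{for all }i.\tag{14}$$

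**Step 3: negligible events.** The reward $X_{j,1}$ has a bounded density and enters every $S_r$. Conditioning on all other rewards gives $q_j\le C\ell^2\varepsilon$. With (8), it also bounds by $C\ell\varepsilon n^{-1/4}$ the probability that a given $r<s_j/2$ is critical. So (6) yields $\mathbb E[W_j^2]\le CL^3/\sqrt n$. As $H$ is $\mathcal G$-measurable and independent of the $W_i$, (5) gives

$$\mathbb P\{I_{n+1}=j,\ (G\cap H)^c\}\le\frac{C}{nL}.\tag{15}$$

Let $F$ be the union of the following events:

- $F_1$: $|U_i(r,n)-u|\le n^{-3/4}$ for some $i\ne j$ and $r\le\ell$;
- $F_2$: $|Y_{r'}-Y_r|\le n^{-1/4}$ for some $1\le r<r'\le\ell$;
- $F_3$: $|S_{r'}-S_r-(r'-r)\mu_j|>L^{0.04}\sqrt{r'-r}$ for some $1\le r<r'\le\ell$.

By Fact 2, the density bound and Fact 1 respectively, $\mathbb P(F)=O(L^{-10})$. None of these events involves $X_{j,1}$.

On $G\cap H$, each of the events $\{I_{n+1}=j\}$ and $E_s$ implies (3) for some $r\le\ell$ and $m\in[n-K\ell,n]$. For $E_s$ this is because $\theta_{m-1}-\theta_m\le C/n$. Given all other rewards, this confines $X_{j,1}$ to a set of measure $O(L^3/n)$. So each of these $O(L)$ events meets $G\cap H\cap F$ with probability $O(L^{-7}/n)$.

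**Step 4: identification.** Work on $(G\cap H)\setminus F$, and discard the null event that some $S_r/r$ equals some $\theta_l$.

Let $i\ne j$. Since $F_1$ fails, (13) shows that state $b_i$ is not selected by time $n$, and (14) shows that $T_i(t_0)\ge b_i$. So machine $i$ rests in state $b_i$ from time $t_0$ through play $n+1$.

Since $F_3$ fails, $Y_r>1$ for $r$ below $\mathcal S$, and $Y_r<-1$ for $r\le\ell$ above $\mathcal S$. By (9), also

$$Y_{r'}<Y_r-1\qquad\text{whenever } s_j/2\le r \text{ and } r+B\le r'\le\ell.\tag{16}$$

Suppose that $I_{n+1}=j$ and $T_j(n)=s$, and take $r$ from Lemma 1. Then $|Y_r|\le2\ell\varepsilon$, while (13) gives $Y_{r'}\ge-2\ell\varepsilon$ for all $r'\le s$. Since $F_2$ fails,

$$Y_{r'}\ge n^{-1/4}/2\qquad\text{for all }r'\le s,\ r'\ne r.\tag{17}$$

Hence $r,s\in\mathcal S$. By (16) we have $s-r<B$, and so $r=r(s)$. By (14) and (17), machine $j$ is already in state $r$ at time $t_0$. The optimal machine is thus selected at the times $l+b+r$ for $m_0\le l<m$, and machine $j$ is selected at time $m+b+r$. This is the event $E_s$.

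Conversely, suppose that $E_s$ holds, and let $r=r(s)$. Then (3) holds, so $|Y_r|\le2\ell\varepsilon$. The definition of $r(s)$, the failure of $F_2$ and the bounds on $Y$ above give (17). Therefore $T_j(t_0)\ge r$.

Moreover $U_j(r,n)\le A_n+CL/n$, so by (13) state $r$ is not selected before time $n-CL^4$. At time $m_0+b+r$, then, machine $j$ is in state $r$ and the optimal machine is in state $m_0$. By $E_s$, the optimal machine is selected until its count is $m$, and then machine $j$ is selected. By (17) and (2), the states $r+1,\dots,s$ are selected immediately afterwards, the last of them at time $m+b+s=n$.

So on this event, $I_{n+1}=j$ forces $T_j(n)\in\mathcal S$, and $\{I_{n+1}=j,\ T_j(n)=s\}$ coincides with $E_s$. The theorem follows from (12), Step 3 and $\mathbb P(G^c)\le Cn^{-4}$. □

## Appendix B: Proof of Theorem 5

Constants may now depend on $\alpha$. An epoch that starts in state $s$ has length between $\alpha s-2$ and $\alpha s+1$. In particular, an epoch starting at time $t$ ends by time $2t+1$.

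Let $G'_n=G_1\cap G_2\cap\{T^*(\lfloor n/8\rfloor)\ge n/16\}$. The regret of UCB2 is $O(\ln n)$ (Auer et al., 2002, Theorem 2), so by Markov's inequality $G'_n$ fails with probability $O(L/n)$. Note that $V_i(s,t)\le U_i(s,n)$ for $t\le n$. Hence on $G'_n$, at every selection made during $[n/8,n]$, the optimal index is $\mu^*+O(\varepsilon)$, and a suboptimal machine can be selected only in a state below $\ell$.

**Upper bound.** Suppose that $G'_n$ holds and $I_{n+1}=j$. The last epoch of the optimal machine ended at time $n-O(L)$, so it began at a time $t\ge n/3$. Let $s=T_j(t)$. Then $V_j(s,t)\le\mu^*+O(\varepsilon)$.

Machine $j$ is later selected in state $s$, so $s<\ell$ and $V_j(s,n)\ge\mu^*-O(\varepsilon)$. It follows that $s\in\mathcal T\cap[L/3,\ell]$ and $|V_j(s,n)-\mu^*|\le C/L$. There are $O(1)$ such states $s$, and for each of them $S_{j,s}$ is confined to an interval of bounded length. Fact 2 gives $p_j(n)\le C/\sqrt L$.

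**Lower bound.** Take a large $s\in\mathcal T$. With probability at least $1/2$, the events $G'_{2^k}$ hold for all $2^k\ge s$, and $\max_{r\le s}|S_{j,r}-r\mu_j|\le\sqrt s$. Work on this event.

At every selection at a time $t\ge s$, the optimal index is $\mu^*+O(t^{-1/3})$, and a suboptimal machine can be selected only in a state at most $C\ln t$. So the suboptimal counts at time $t$ are $O(s+\ln t)$. Also, the time $\tau$ at which machine $j$ is selected in state $s$ is at least $e^{s/C}$.

Let $\lambda=2\Delta_j^2/(1+\alpha)$, and let $C_1$ be a large constant.

- If $\ln t\le\lambda s-C_1\sqrt s$, then $V_j(s,t)\le\mu^*-s^{-1/2}$.
- If $\ln t\ge\lambda s+C_1\sqrt s$, then $V_j(r,t)\ge\mu^*+s^{-1/2}$ for all $r\le s$. Indeed, for $r\le cs$ the bonus alone exceeds 2, and for larger $r$ the average is $\mu_j+O(s^{-1/2})$.

In the second range the optimal machine starts no epoch before $\tau$. Hence $\ln\tau=\lambda s+O(\sqrt s)$ and $\tau=T^*(\tau)+O(s)$.

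Since $T^*(\tau)\in\mathcal T$, it has only $O(\sqrt s)$ possible values. The epoch starting at $\tau$ therefore places at least $\alpha s-2$ plays of machine $j$ in a deterministic set of $O(s^{3/2})$ times $n$, all with $\ln n$ of order $s$. One of these times has $p_j(n)\ge c/\sqrt s$. □
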